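\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Backward-Forward Splitting with a Horizon-Independent Number of Half-Spaces for Convexly Constrained Affine Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how accurate set-based methods can be for zero-sum Stackelberg differential games in which both players have state constraints. The dynamics are assumed to be affine in the state and in the follower's input. The follower's constraint sets are compact, convex, and continuous in time. We prove that backward-forward reachable set splitting attains any relative accuracy $\varepsilon$ with a number of half-spaces that depends only on $\varepsilon$ and the state dimension $n$. For every input of the leader that leaves the follower a feasible response, there are a forward and a backward system of differential equations, each for $(2n/\varepsilon)^{O(n^2)}$ half-spaces, with the following property. At all times, the intersection of the half-spaces lies between the exact reachable set $X(t)$ and $X(t)+\varepsilon(X(t)-X(t))$, up to an arbitrarily small absolute tolerance. The number of half-spaces does not depend on the horizon, and no stability, symmetry, or constraint qualification is needed. Such games are therefore approximated to this accuracy by optimal control problems whose dimension depends only on $n$ and $\varepsilon$. We also show that the forward reachable set alone admits no such bound, even in the plane. The theorems establish the existence of the enclosures and do not give an efficient algorithm for finding them.
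\end{abstract}

\section{Introduction}

In an open-loop Stackelberg differential game, Player~1 announces an input and Player~2 responds to it. When Player~2 must respect state constraints, the announcement changes which responses are legal. Player~1 then has to keep track of the states that Player~2 can reach without breaking a rule, either before or afterwards. For games with separate dynamics, state constraints have been treated by viability theory~\cite{CQS}. For coupled dynamics, Feng, Villanueva, and Houska~\cite{FVH} introduced backward-forward reachable set splitting. They enclose the reachable set of the game by intersecting two tubes, one propagated backward and one forward, using generalized differential inequalities~\cite{VHC}. With ellipsoidal tubes, this turns the game into a standard optimal control problem.

That problem is conservative. In the planar linear example of~\cite{FVH}, the computed strategy has a worst-case cost of $-3.67$, but is certified only to $-1.59$. The authors point to richer set parameterizations as the remedy and leave their analysis open. It is not obvious that a fixed parameterization can be good enough. Each time a set is replaced by a simpler one, an error is passed on to all later sets. This is the wrapping effect, and its cost can grow with the horizon.

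Several ways of limiting this effect are known for linear systems. Without state constraints, support functions can be evaluated without accumulating errors~\cite{LG}. Zonotope methods trade the error against the number of generators~\cite{Kuhn}, which can be adapted to meet a given error bound~\cite{WKBA}. Under state constraints, reachable sets can be represented by infinite families of ellipsoids~\cite{KV}. They can also be represented by constrained zonotopes, which grow at every step unless they are reduced~\cite{SRMB}. For detectable time-invariant systems, there are set-membership filters whose error stays bounded~\cite{CWZ}. The guarantee closest in spirit to ours comes from computational geometry. Chan~\cite{Chan} approximates the convex hull of a stream of points to a given relative accuracy with memory independent of the length of the stream. There the set only grows, whereas a constrained reachable set is alternately enlarged by inputs and cut by constraints. We know of no earlier bound on the complexity of enclosures for such sets that holds for all convex constraints and all horizons at a fixed relative accuracy.

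Games make this question harder, because the leader can push the follower to the edge of feasibility. Consider $\dot x=u_2\in[0,1]$ with $x(0)=0$ and the constraint $x(t)\in[-1,0]$. The follower cannot move. If the input set is enlarged to $[-\theta,1]$ for any $\theta>0$, the follower eventually reaches all of $[-1,0]$. Comparing an enclosure with a game whose constraints are slightly relaxed may therefore say nothing about the game that is played. In this paper, the error is measured against the exact reachable set.

Our main result, Theorem~\ref{thm:main}, states that a bounded number of half-spaces suffices. It applies to dynamics that are affine in the state and in the input of Player~2, with compact convex constraints on Player~2 that vary continuously in time. The setting is described in Section~\ref{sec:game}. Section~\ref{sec:split} presents the theorem together with its discrete counterpart for chains of polyhedral relations, Theorem~\ref{thm:chain}. Section~\ref{sec:ocp} derives the resulting approximation of the game. It also shows that the forward reachable set cannot be tracked within any fixed factor by propagating a bounded number of half-spaces. Thus, the intersection of the two reachable sets can be easier to enclose than the forward set is. Section~\ref{sec:concl} concludes the paper, and the two theorems are proved in the appendices.

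\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. Sums and differences of sets are taken elementwise, and $V[Z](c)=\sup_{z\in Z}c^\intercal z$ is the support function of $Z$. For a compact convex set $X$, let
\[
\mathcal N_\varepsilon(X)=X+\varepsilon(X-X).
\]
This moves each supporting hyperplane of $X$ outward by $\varepsilon$ times the width of $X$ in that direction. The set of nonnegative linear combinations of a finite set $S$ is $\operatorname{cone}(S)$. A square matrix is Metzler if its off-diagonal entries are nonnegative.

\section{Open-loop Stackelberg differential games}
\label{sec:game}

The state $x(t)\in\mathbb R^n$ satisfies $x(0)=x_0$ and
\begin{equation}
\label{eq:ode}
\dot x(t)=A(t,u_1(t))\,x(t)+B(t,u_1(t))\,u_2(t)+a(t,u_1(t))
\end{equation}
for almost every $t\in[0,T]$. Player~$i$ chooses a measurable input $u_i:[0,T]\to\mathbb U_i$ and is responsible for the constraint $x(t)\in\mathbb X_i(t)$ on $[0,T]$.

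\begin{assum}
\label{ass:dyn}
The functions $A$, $B$, and $a$ are continuous, and $\mathbb U_1$ is compact.
\end{assum}

\begin{assum}
\label{ass:sets}
The sets $\mathbb U_2$ and $\mathbb X_2(t)$ are nonempty, compact, and convex. The map $t\mapsto\mathbb X_2(t)$ is continuous in the Hausdorff metric.
\end{assum}

The dynamics need not be separable and may depend nonlinearly on $u_1$. The sets $\mathbb X_1(t)$ are arbitrary. The example in~\cite{FVH} satisfies both assumptions.

\subsection{Feasibility}

Fix $u_1$. We call a solution of~\eqref{eq:ode} on an interval \emph{legal} if $u_2(t)\in\mathbb U_2$ and $x(t)\in\mathbb X_2(t)$ on that interval. The reachable set of the game is
\[
X[u_1](t)=\{x(t)\mid x \text{ is legal on } [0,T],\ x(0)=x_0\}.
\]

\begin{defn}[\cite{FVH}]
The input $u_1$ is lower-level feasible if there is a legal solution on $[0,T]$ with $x(0)=x_0$.
\end{defn}

Let $F[u_1](t)$ be the set of endpoints of legal solutions on $[0,t]$ that start at $x_0$. Let $G[u_1](t)$ be the set of initial points of legal solutions on $[t,T]$. Concatenating solutions gives
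\[
X[u_1](t)=F[u_1](t)\cap G[u_1](t),
\]
which is a form of the splitting in~\cite[Theorem~1]{FVH}.

\subsection{The value of the game}

Given a terminal cost $m$, put $\mathcal M(X)=\sup_{x\in X}m(x)$. The value of the game is
\begin{equation}
\label{eq:game}
J=\inf_{u_1}\ \mathcal M(X[u_1](T))\quad\text{s.t.}\quad
\begin{cases}
u_1 \text{ is lower-level feasible},\\
X[u_1](t)\subseteq\mathbb X_1(t)\ \text{ for all } t\in[0,T].
\end{cases}
\end{equation}
An infimum over the empty set is $+\infty$.

\section{Backward-forward splitting with polyhedral tubes}
\label{sec:split}

\subsection{Differential equations for half-spaces}

We consider tubes of the form
\begin{align*}
Y_{\rm F}(t)&=\{x\mid p_i(t)^\intercal x\le b_i(t),\ i=1,\dots,N\},\\
Y_{\rm B}(t)&=\{x\mid \tilde p_i(t)^\intercal x\le \tilde b_i(t),\ i=1,\dots,N\}.
\end{align*}
Write $W=B\,\mathbb U_2+a$ and suppress the arguments $t$ and $u_1(t)$. The forward system is
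\begin{equation}
\label{eq:fw}
\begin{aligned}
\dot p_i&=-A^\intercal p_i+c_i+\textstyle\sum_j\Lambda_{ij}p_j,\\
\dot b_i&=V[W](p_i)+V[\mathbb X_2](c_i)+\textstyle\sum_j\Lambda_{ij}b_j,\\
b_i(0)&\ge p_i(0)^\intercal x_0,
\end{aligned}
\end{equation}
and the backward system is
\begin{equation}
\label{eq:bw}
\begin{aligned}
-\dot{\tilde p}_i&=A^\intercal\tilde p_i+\tilde c_i+\textstyle\sum_j\tilde\Lambda_{ij}\tilde p_j,\\
-\dot{\tilde b}_i&=V[W](-\tilde p_i)+V[\mathbb X_2](\tilde c_i)+\textstyle\sum_j\tilde\Lambda_{ij}\tilde b_j,\\
\tilde b_i(T)&\ge V[\mathbb X_2(T)](\tilde p_i(T)).
\end{aligned}
\end{equation}
The \emph{multipliers} $\lambda=(c,\tilde c,\Lambda,\tilde\Lambda)$ are bounded measurable functions of time, with $c_i(t),\tilde c_i(t)\in\mathbb R^n$ and with $\Lambda(t),\tilde\Lambda(t)$ Metzler. These equations are a polyhedral counterpart of the differential inequalities in~\cite{FVH}. Metzler conditions for polyhedra are classical~\cite{BM}, and differential inequalities for polyhedra with moving normals appear in~\cite{HB}.

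\begin{prop}
\label{prop:sound}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:sets} hold, and let the tubes satisfy~\eqref{eq:fw} and~\eqref{eq:bw}. If $x$ is legal on $[t_1,t_2]$, then
\[
x(t_1)\in Y_{\rm F}(t_1)\ \Rightarrow\ x(t_2)\in Y_{\rm F}(t_2),\qquad
x(t_2)\in Y_{\rm B}(t_2)\ \Rightarrow\ x(t_1)\in Y_{\rm B}(t_1).
\]
In particular, $F[u_1](t)\subseteq Y_{\rm F}(t)$ and $G[u_1](t)\subseteq Y_{\rm B}(t)$ for all $t$.
\end{prop}

\textbf{Proof.}
Put $s_i=b_i-p_i^\intercal x$ and $w=\dot x-Ax\in W$. Then
\[
\dot s_i=\big(V[W](p_i)-p_i^\intercal w\big)+\big(V[\mathbb X_2](c_i)-c_i^\intercal x\big)+(\Lambda s)_i\ge(\Lambda s)_i .
\]
The transition matrices of a Metzler system are nonnegative, so $s(t_1)\ge0$ implies $s(t_2)\ge0$. The second implication follows by reversing time. The boundary conditions give the last statement. \hfill$\diamond$

\subsection{Accuracy on arbitrary horizons}

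\begin{thm}
\label{thm:main}
For every $n\ge1$ and $\varepsilon\in(0,1]$ there is a number
\[
N=N(n,\varepsilon)\le(2n/\varepsilon)^{Cn^2},
\]
where $C$ is an absolute constant, with the following property. Consider any game in $\mathbb R^n$, on any finite horizon, that satisfies Assumptions~\ref{ass:dyn} and~\ref{ass:sets}. For every lower-level feasible input $u_1$ and every $\eta>0$, there are multipliers and solutions of~\eqref{eq:fw} and~\eqref{eq:bw} with $N$ half-spaces each such that
\begin{equation}
\label{eq:main}
\forall t\in[0,T],\quad
X[u_1](t)\ \subseteq\ Y_{\rm F}(t)\cap Y_{\rm B}(t)\ \subseteq\ \mathcal N_\varepsilon(X[u_1](t))+\eta\mathbb B .
\end{equation}
\end{thm}

The proof is given in Appendix~\ref{app:main}. The number $N$ does not depend on $\eta$, so the estimate remains informative for reachable sets that are very small or very thin.

\begin{rem}
The systems~\eqref{eq:fw} and~\eqref{eq:bw} are not coupled. However, the multipliers that we construct for each of them depend on $u_1$ and on the constraints over the whole horizon. We give no uniform bound on their magnitude.
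\end{rem}

\begin{rem}
\label{rem:lower}
For $\dot x=u_2\in\mathbb B$ with inactive state constraints, the reachable sets are balls. Approximating a ball to relative accuracy $\varepsilon$ takes at least a dimension-dependent constant times $\varepsilon^{-(n-1)/2}$ half-spaces~\cite{Bron}. Hence, the power of $1/\varepsilon$ in Theorem~\ref{thm:main} must grow with $n$.
\end{rem}

\subsection{Chains of polyhedral relations}

Theorem~\ref{thm:main} rests on a discrete statement, in which no absolute tolerance appears. Let $F_0,G_K\subseteq\mathbb R^n$ be polytopes and let $R_1,\dots,R_K\subseteq\mathbb R^n\times\mathbb R^n$ be convex polyhedra. We write $R_k(Y)$ and $R_k^{-1}(Y)$ for the image and the preimage of $Y$ under the relation $R_k$, and set
\[
F_k=R_k(F_{k-1}),\qquad G_{k-1}=R_k^{-1}(G_k),\qquad X_k=F_k\cap G_k .
\]

\begin{thm}
\label{thm:chain}
Assume that all $F_k$ and $G_k$ are bounded and that all $X_k$ have nonempty interior. Let $\varepsilon\in(0,1]$, $d=n+1$, and $q=\lceil100d^3/\varepsilon\rceil$. There are polyhedra $Y^{\rm F}_k$ and $Y^{\rm B}_k$, each defined by at most $q^{15d^2}$ inequalities, such that
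\[
F_0\subseteq Y^{\rm F}_0,\quad R_k(Y^{\rm F}_{k-1})\subseteq Y^{\rm F}_k,\qquad
G_K\subseteq Y^{\rm B}_K,\quad R_k^{-1}(Y^{\rm B}_k)\subseteq Y^{\rm B}_{k-1}
\]
for $k=1,\dots,K$, and
\[
X_k\ \subseteq\ Y^{\rm F}_k\cap Y^{\rm B}_k\ \subseteq\ \mathcal N_\varepsilon(X_k)\qquad\text{for } k=0,\dots,K.
\]
\end{thm}

The bound depends neither on $K$ nor on the number of facets of the data. The proof is in Appendix~\ref{app:chain}, and its outline is as follows.

By duality, a valid inequality for $F_k$ is certified by a path of inequalities that goes back to time zero. Storing such paths for every $k$ would require a number of half-spaces proportional to $K$, so they must be shared. We keep a stack of long-lived paths, chosen so that every other path comes close to them from time to time. The difference is a small combination of stack paths with coefficients of both signs, and inequalities cannot be subtracted. We therefore add a small multiple $\gamma$ of every stack path. A packing argument bounds the height of the stack by a number $D$ for which $\gamma D$ is small, and this price is paid only once for each inequality. The remaining rounding errors are absorbed by paths that extend to time $K$. Such paths are available because errors are measured on $X_k$, from which the rest of the horizon is feasible.

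The stack is inspired by Simon's factorization forests~\cite{Simon}. Bounding the number of selected vectors by the growth of a volume is a standard device for online coresets~\cite{WY,MMO}.

\section{Finite-dimensional approximation of differential games}
\label{sec:ocp}

Let $y=(p,b,\tilde p,\tilde b)$ and let $Y(y)$ be the intersection of the corresponding $2N$ half-spaces. Following the formulation in~\cite{FVH}, we consider
\begin{equation}
\label{eq:ocp}
J_N=\inf_{x,y,u_1,u_2,\lambda}\ \mathcal M(Y(y(T)))\quad\text{s.t.}\quad
\begin{cases}
\eqref{eq:ode},\ \eqref{eq:fw},\ \eqref{eq:bw},\ x(0)=x_0,\\
u_1(t)\in\mathbb U_1,\ u_2(t)\in\mathbb U_2,\\
x(t)\in\mathbb X_2(t),\ Y(y(t))\subseteq\mathbb X_1(t).
\end{cases}
\end{equation}
This optimal control problem has $n+2N(n+1)$ states, and its path constraints act pointwise in time. Let $J_{\varepsilon,\eta}$ be the value of~\eqref{eq:game} when $X[u_1](t)$ is replaced by $\mathcal N_\varepsilon(X[u_1](t))+\eta\mathbb B$ in the objective and in the path constraint.

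\begin{cor}
\label{cor:game}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:sets} hold and let $N=N(n,\varepsilon)$. The input $u_1$ of every feasible point of~\eqref{eq:ocp} is feasible for~\eqref{eq:game}, and
\[
J\le J_N\le J_{\varepsilon,\eta}\qquad\text{for every }\eta>0 .
\]
\end{cor}

\textbf{Proof.}
At a feasible point of~\eqref{eq:ocp}, the pair $(x,u_2)$ shows that $u_1$ is lower-level feasible. Proposition~\ref{prop:sound} gives $X[u_1](t)\subseteq Y(y(t))$. This proves the first claim and $J\le J_N$. Conversely, Theorem~\ref{thm:main} extends every input that is feasible for $J_{\varepsilon,\eta}$ to a feasible point of~\eqref{eq:ocp} whose cost is no larger. \hfill$\diamond$

\medskip
In particular, a linear constraint of Player~1 is tightened by at most $\varepsilon$ times the range over which Player~2 can actually vary it, plus an arbitrarily small amount. A linear objective is overestimated by at most the same kind of term.

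\subsection{Illustration: the forward set alone}

One might try to obtain Theorem~\ref{thm:main} by tracking $F[u_1]$ and $G[u_1]$ separately to a given relative accuracy. The following example rules this out. It does not depend on $u_1$, which we omit.

\begin{prop}
\label{prop:lower}
For every $N$ and every $\rho>0$ there are $\eta>0$ and a planar system satisfying Assumptions~\ref{ass:dyn} and~\ref{ass:sets} with the following property. Every solution of~\eqref{eq:fw} with $N$ half-spaces satisfies
\[
Y_{\rm F}(t)\not\subseteq\mathcal N_\rho(F(t))+\eta\mathbb B
\]
at some time $t$.
\end{prop}

\textbf{Proof.}
Put $R=2\rho+3$, $r_k=(4R^2)^{-k}$, $T=N+2$, and $\eta=r_{N+1}$. Let $\dot x=\varphi(t)u_2$ and $x_0=0$, where $\varphi\ge0$ is continuous, vanishes for $t\ge1$, and has integral one. Let
\[
\mathbb U_2=\{(v,w)\mid v^2\le w\le1\},\qquad\mathbb X_2(t)=[-1,1]\times[0,r(t)^2],
\]
where $r$ is continuous and nonincreasing, $r=1$ on $[0,1]$, and $r(1+k)=r_k$. Then $F(1)=\mathbb U_2$, and the first coordinate is bounded by $r_k$ in absolute value on $F(1+k)$. Hence the point $z_k=(Rr_k,r_k^2)$ lies outside $\mathcal N_\rho(F(1+k))+\eta\mathbb B$ for $k=1,\dots,N+1$.

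For $k<l$ and $\theta=1/(4R^2)$, the point $\theta z_k+(1-\theta)z_l$ has first coordinate in $[0,r_k/(2R)]$ and second coordinate in $[r_k^2/(4R^2),1]$. It therefore lies in $\mathbb U_2$. Consequently, a half-space containing $\mathbb U_2$ excludes at most one of the $N+1$ points, and some $z_k$ belongs to $Y_{\rm F}(1)$. The constant solution $z_k$ is legal on $[1,1+k]$. By Proposition~\ref{prop:sound}, $z_k\in Y_{\rm F}(1+k)$. \hfill$\diamond$

\medskip
In this example, the forward sets need information about $\mathbb U_2$ at $N+1$ different scales. The reachable set of the game needs only the last scale, because states at the other scales have no legal continuation.

\section{Conclusion}
\label{sec:concl}

We have considered games that are affine in the state and in the follower's input, with compact convex constraints on the follower that vary continuously in time. For these games, backward-forward splitting attains any relative accuracy, up to an arbitrarily small absolute tolerance, with a number of half-spaces that is independent of the system and of the horizon. The corresponding statement for forward reachable sets is false.

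Our result concerns the best choice of multipliers. Problem~\eqref{eq:ocp} is nonconvex, and our bound on $N$ is far too large for direct numerical use. It remains open whether the exponent $Cn^2$ can be lowered to the order $n$ of Remark~\ref{rem:lower}, and how efficiently suitable multipliers can be found.

\begin{thebibliography}{99}

\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem{BM} F. Blanchini and S. Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{Bron} E. M. Bronstein. Approximation of convex sets by polytopes. \emph{Journal of Mathematical Sciences}, 153, 2008.

\bibitem{CQS} P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre. Pursuit differential games with state constraints. \emph{SIAM Journal on Control and Optimization}, 39, 2000.

\bibitem{Chan} T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35, 2006.

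\bibitem{CWZ} Y. Cong, X. Wang, and X. Zhou. Stability of linear set-membership filters. arXiv:2203.13966, 2022.

\bibitem{FVH} X. Feng, M. E. Villanueva, and B. Houska. Backward-forward reachable set splitting for state-constrained differential games. arXiv:1909.03568, 2019.

\bibitem{HB} S. M. Harwood and P. I. Barton. Affine relaxations for the solutions of constrained parametric ordinary differential equations. \emph{Optimal Control Applications and Methods}, 39, 2018.

\bibitem{Kuhn} W. K\"uhn. Rigorously computed orbits of dynamical systems without the wrapping effect. \emph{Computing}, 61, 1998.

\bibitem{KV} A. B. Kurzhanski and P. Varaiya. Ellipsoidal techniques for reachability under state constraints. \emph{SIAM Journal on Control and Optimization}, 45, 2006.

\bibitem{LG} C. Le Guernic and A. Girard. Reachability analysis of linear systems using support functions. \emph{Nonlinear Analysis: Hybrid Systems}, 4, 2010.

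\bibitem{MMO} Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460, 2023.

\bibitem{Schn} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{SRMB} J. K. Scott, D. M. Raimondo, G. R. Marseglia, and R. D. Braatz. Constrained zonotopes: A new tool for set-based estimation and fault detection. \emph{Automatica}, 69, 2016.

\bibitem{Simon} I. Simon. Factorization forests of finite height. \emph{Theoretical Computer Science}, 72, 1990.

\bibitem{VHC} M. E. Villanueva, B. Houska, and B. Chachuat. Unified framework for the propagation of continuous-time enclosures for parametric nonlinear ODEs. \emph{Journal of Global Optimization}, 62, 2015.

\bibitem{WKBA} M. Wetzlinger, N. Kochdumper, S. Bak, and M. Althoff. Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets. arXiv:2209.09321, 2022.

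\bibitem{WY} D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:chain}}
\label{app:chain}

We construct the forward polyhedra. The backward ones come from the same construction for the reversed chain. Throughout this appendix, times are integers in $[0,K]$, and
\[
D=q^{3d+1},\qquad\gamma=q^{-3d-2},\qquad\delta=q^{-3d-3},\qquad\kappa=3(2d+3)\delta .
\]
Since $d\ge2$ and $q\ge100d^3$, we have
\begin{equation}
\label{eq:const}
D\gamma=\frac1q,\qquad D\kappa\le\frac1{5q}.
\end{equation}

\subsection{Technical preliminaries}

Let $\mathbb A$ be the $d$-dimensional space of affine functions on $\mathbb R^n$, and put
\[
\mathcal U_k=\{f\in\mathbb A\mid f\ge0\text{ on }F_k,\ f\le1\text{ on }X_k\},\qquad
\mathcal V_k=\mathcal U_k-\mathcal U_k .
\]
The convex set $\mathcal U_k$ contains $0$. It is compact because $X_k$ has interior points. It contains a neighborhood of the constant $1/2$ because $F_k$ is bounded. Thus $\mathcal V_k$ is a symmetric convex body that contains $\mathcal U_k$.

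Write $f\prec_k f'$ if $f(x)\le f'(x')$ for all $(x,x')\in R_k$. A \emph{path} up to time $t$ is a sequence $g=(g_0,\dots,g_t)$ in $\mathbb A$ with $g_0\ge0$ on $F_0$ and $g_{k-1}\prec_k g_k$ for $1\le k\le t$. Then $g_k\ge0$ on $F_k$. Nonnegative combinations of paths are paths on their common time interval.

The \emph{size} of $g$ is $\max_{X_t}g_t$. Every point of $X_{k-1}$ has a successor in $X_k$, so $\max_{X_k}g_k$ is nondecreasing in $k$. Hence a path of size at most $s>0$ satisfies $g_k\in s\,\mathcal U_k$ for all $k\le t$.

We use Farkas' lemma in the following form. If an affine function is nonnegative on the nonempty intersection of two polyhedra, it is the sum of two affine functions that are nonnegative on the first and on the second polyhedron, respectively.

\begin{lem}
\label{lem:dual}
Let $f\in\mathcal U_k$.
\begin{enumerate}
\item[(a)] There is a path $g$ up to time $k$ with $g_k=f$.
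\item[(b)] There is a path $g$ up to time $K$, of size at most $1$, with $g_k-f\in\mathcal U_k$.
\end{enumerate}
\end{lem}

\textbf{Proof.}
(a) Suppose that $g_j\ge0$ on $F_j$, with $j\ge1$. Apply Farkas' lemma to the function $(x,x')\mapsto g_j(x')$ on $R_j\cap(F_{j-1}\times\mathbb R^n)$. An affine function that is nonnegative on $F_{j-1}\times\mathbb R^n$ depends on $x$ only. We therefore obtain $g_{j-1}\ge0$ on $F_{j-1}$ with $g_{j-1}\prec_j g_j$. Repeat this down to time zero.

(b) Since $1-f\ge0$ on $F_k\cap G_k$, we can write $1-f=f'+f''$ with $f'\ge0$ on $F_k$ and $f''\ge0$ on $G_k$. Put $g_k=f+f'$. Then $f',g_k\in\mathcal U_k$ and $g_k\le1$ on $G_k$. Extend $g$ to earlier times by (a). For later times, suppose that $g_{j-1}\le1$ on $G_{j-1}$. Farkas' lemma on $R_j\cap(\mathbb R^n\times G_j)$ gives
\[
1-g_{j-1}(x)=\phi(x,x')+\psi(x'),
\]
with $\phi\ge0$ on $R_j$ and $\psi\ge0$ on $G_j$. Then $g_j=1-\psi$ satisfies $g_{j-1}\prec_j g_j$ and $g_j\le1$ on $G_j$. \hfill$\diamond$

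\medskip
For each $k$, apply Lemma~\ref{lem:dual}(b) to the centroid of $\mathcal U_k$, and multiply the resulting path by $6(d+1)\delta$. This gives a path $\omega^k$ up to time $K$ of size at most $\kappa$. A \emph{correction at time $k$} is an element of
\[
\omega^k_k+3\delta\,\mathcal V_k\ \subseteq\ \kappa\mathcal V_k .
\]
We call a finite set $S\subseteq\mathbb A$ \emph{accurate at time $k$} if every linear functional $\xi$ on $\mathbb A$ that is nonnegative on $S$ satisfies
\begin{equation}
\label{eq:acc}
M_-\le\frac4q\,M_+,\qquad\text{where}\quad
M_+=\max_{\mathcal U_k}\xi,\quad M_-=-\min_{\mathcal U_k}\xi .
\end{equation}
Both numbers are nonnegative, and $|\xi|\le M_++M_-$ on $\mathcal V_k$.

\begin{lem}
\label{lem:corr}
If $S$ is accurate at time $k$, then every correction at time $k$ belongs to $\operatorname{cone}(S)$.
\end{lem}

\textbf{Proof.}
A correction is a positive multiple of $u=2(d+1)(\bar f+f)+v$, where $\bar f$ is the centroid of $\mathcal U_k$, $f\in\mathcal U_k$, and $v\in\mathcal V_k$. Let $\xi\ge0$ on $S$. The distance from the centroid of a $d$-dimensional convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width~\cite{Schn}. Thus $\xi(\bar f)\ge-M_-+(M_++M_-)/(d+1)$, and
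\[
\xi(u)\ \ge\ (M_++M_-)-4(d+1)M_-\ \ge\ 0
\]
by~\eqref{eq:acc}, since $q\ge16(d+1)$. As $\operatorname{cone}(S)$ is closed, it contains $u$. \hfill$\diamond$

\subsection{A packing lemma}

\begin{lem}
\label{lem:pack}
Let $\mathcal V\subseteq\mathbb R^d$ be a symmetric convex body. Suppose that $v_1,\dots,v_r\in2\mathcal V$ satisfy
\[
v_i-v_j\notin\gamma\sum_{l<i}[-v_l,v_l]+\delta\mathcal V\qquad\text{for all }j<i .
\]
Then $r<D$.
\end{lem}

\textbf{Proof.}
Suppose that $r\ge D$. Divide the first $D$ vectors into $q$ consecutive batches of $D_0=q^{3d}$ vectors. For $0\le s\le q$, put
\[
\mathcal B_s=\frac1{D_0}\sum_{l\le sD_0}[-v_l,v_l]+q^2\delta\,\mathcal V .
\]
Fix $s<q$ and let $\|\cdot\|$ be the norm with unit ball $\mathcal B_s$. Since $\gamma=q^{-2}/D_0$, the vectors of batch $s+1$ have mutual distances greater than $q^{-2}$. Comparing volumes shows that at most $(1+4dq^2)^d\le D_0/2$ of them have norm at most $2d$. Their average norm therefore exceeds $d$.

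By Auerbach's lemma, there are functionals $\phi_1,\dots,\phi_d$ of dual norm one with $\|v\|\le\sum_i|\phi_i(v)|$ for all $v$. For some $i$, the average of $|\phi_i(v_l)|$ over the batch exceeds one. With suitable signs, the vector $z=D_0^{-1}\sum_l\pm v_l$, summed over the batch, has $\|z\|>1$. The sets $\mathcal B_s+z$ and $\mathcal B_s-z$ are disjoint and lie in $\mathcal B_{s+1}$. Hence $\operatorname{vol}\mathcal B_q\ge2^q\operatorname{vol}\mathcal B_0$.

On the other hand, $\mathcal B_q\subseteq(2q+q^2\delta)\mathcal V\subseteq q^{3d+3}\mathcal B_0$. It follows that $q/\log_2q\le3d(d+1)$. But $q\ge100d^3$ and $\log_2(100d^3)\le5d$ give $q/\log_2q\ge20d^2$, a contradiction. \hfill$\diamond$

\subsection{A stack of paths}

Call a path \emph{admissible} if its size is at most $2$. A list $\Sigma=(g^1,\dots,g^r)$ of paths \emph{covers} a path $g$ at time $\sigma$ if, for some $j\le r$,
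\begin{equation}
\label{eq:cover}
g_\sigma-g^j_\sigma\in\gamma\sum_{i=1}^r[-g^i_\sigma,g^i_\sigma]+\delta\mathcal V_\sigma .
\end{equation}
The empty list covers nothing.

We maintain a stack of admissible paths, which is initially empty. Each path in it has a birth time and an expiry time. For $k=0,\dots,K$ we perform two steps.
\begin{enumerate}
\item Remove the paths with expiry time $k-1$. Call the remaining stack $\Sigma_k^-$.
\item Repeat the following as long as some admissible path up to time $k$ is not covered at time $k$ by the current stack. Choose an admissible path up to a time $t\ge k$ that the current stack does not cover at any time in $[k,t]$. Take $t$ as large as possible, subject to $t\le K$ and to $t$ not exceeding the expiry time of the top path, if there is one. Push this path, with birth time $k$ and expiry time $t$.
\end{enumerate}
Call the resulting stack $\Sigma_k$. Expiry times do not increase from bottom to top, so Step~1 removes paths from the top only. At time $k$, no path in the stack is covered by the paths below it. Lemma~\ref{lem:pack}, applied to their entries at time $k$, shows that Step~2 terminates and that
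\begin{equation}
\label{eq:height}
|\Sigma_k|<D .
\end{equation}
The zero path is admissible, so the first path pushed has expiry time $K$. Hence $\Sigma_k^-$ is nonempty for $k\ge1$. We associate three times with $k$.
\begin{itemize}
\item For $k\ge1$, the \emph{parent} $\pi(k)$ is the birth time of the top path of $\Sigma_k^-$.
\item For $k\ge1$, $\hat k$ is the birth time of the lowest path removed at time $k$, or $k-1$ if none is removed. We put $\hat0=0$.
\item The time $e(k)$ is the expiry time of the lowest path born at time $k$, or $k$ if none is born.
\end{itemize}
For $k\ge1$, the list $\Sigma_k^-$ is an initial segment of both $\Sigma_k$ and $\Sigma_{\pi(k)}$, and
\begin{equation}
\label{eq:order}
\pi(k)\le\hat k<k\le e(\pi(k)).
\end{equation}
The \emph{ancestry} of $k$ is the sequence $k,\pi(k),\pi(\pi(k)),\dots,0$. All its members other than $k$ are birth times of paths in $\Sigma_k$. By~\eqref{eq:height}, it has at most $D$ members.

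\begin{lem}
\label{lem:stack}
The stack has the following properties.
\begin{enumerate}
\item[(a)] For $k\ge1$, every admissible path up to time $k$ is covered by $\Sigma_k^-$ at some time in $[\hat k,k]$.
\item[(b)] Every time $\sigma$ lies in $[\hat k,e(k)]$ for at most $2D$ values of $k$.
\end{enumerate}
\end{lem}

\textbf{Proof.}
(a) If no path is removed at time $k$, then $\Sigma_k^-=\Sigma_{k-1}$, which covers every admissible path at time $k-1$. Otherwise, the lowest removed path was pushed at time $\hat k$ onto the stack $\Sigma_k^-$. The top path of that stack expires at time $k$ or later, and yet the largest available expiry time was $k-1$. Thus no admissible path remains uncovered throughout $[\hat k,k]$.

(b) If $k\le\sigma\le e(k)$, then either $k=\sigma$ or $k$ is the birth time of a path in $\Sigma_\sigma$. If $\hat k\le\sigma<k$, then either $k=\sigma+1$ or $k-1$ is the expiry time of a path in $\Sigma_\sigma$. By~\eqref{eq:height}, each case allows at most $D$ values of $k$. \hfill$\diamond$

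\medskip
The \emph{dictionary} of a list $\Sigma=(g^1,\dots,g^r)$ with $r<D$ consists of the formal combinations $\alpha=\sum_i a_ig^i$ with at most $d+1$ nonzero coefficients, each an integer multiple of $\delta/(d+1)$ in $[0,2]$. It has at most
\begin{equation}
\label{eq:dict}
(Dq/\delta)^{d+1}=q^{(6d+5)(d+1)}
\end{equation}
elements, and it contains the dictionary of every initial segment of $\Sigma$. Each $\alpha$ is a path for as long as all paths with a nonzero coefficient are defined.

\begin{lem}
\label{lem:mix}
Let $f\in\mathcal U_\tau$. There is a path $\hat g$ up to time $\tau$ with $\hat g_\tau\in f+\frac2q\,\mathcal U_\tau$ and with the following properties.
\begin{enumerate}
\item[(a)] Some $\alpha$ in the dictionary of $\Sigma_\tau$ satisfies $\hat g_\tau-\alpha_\tau\in3\delta\mathcal V_\tau$.
\item[(b)] For every $k\ge1$ in the ancestry of $\tau$, there are $\sigma\in[\hat k,k]$ and $\alpha$ in the dictionary of $\Sigma_k^-$ with $\hat g_\sigma-\alpha_\sigma\in3\delta\mathcal V_\sigma$.
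\end{enumerate}
\end{lem}

\textbf{Proof.}
Let $g$ be a path with $g_\tau=f$, let $\Sigma_\tau=(g^1,\dots,g^r)$, and put
\[
\hat g=g+\gamma\sum_{i=1}^r g^i .
\]
The first inclusion follows from~\eqref{eq:const} and~\eqref{eq:height}.

Each list in (a) and (b) is an initial segment $(g^1,\dots,g^s)$ of $\Sigma_\tau$. The path $g+\gamma\sum_{i>s}g^i$ has size at most $1+2/q$, so it is admissible. In case (a), it is covered at $\sigma=\tau$ because Step~2 has terminated. In case (b), it is covered at some $\sigma\in[\hat k,k]$ by Lemma~\ref{lem:stack}(a). Adding $\gamma\sum_{i\le s}g^i_\sigma$ to~\eqref{eq:cover} gives, for some $j\le s$,
\[
\hat g_\sigma\in g^j_\sigma+\sum_{i\le s}[0,2\gamma]\,g^i_\sigma+\delta\mathcal V_\sigma .
\]
The coefficients of the $g^i_\sigma$ are now nonnegative, and their sum is at most $1+2/q\le2$. By Carath\'eodory's theorem, the same combination can be written with at most $d+1$ nonzero coefficients and the same sum. Rounding these down to multiples of $\delta/(d+1)$ changes it by an element of $2\delta\mathcal V_\sigma$. \hfill$\diamond$

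\subsection{Tracks}

For $k=0,\dots,K$, in this order, and for each $\alpha$ in the dictionary of $\Sigma_k$, we construct at most one \emph{track} $(k,\alpha)$. Let $e(k,\alpha)$ be the minimum of $e(k)$ and the expiry times of the paths that occur in $\alpha$ with a nonzero coefficient. A track will have an \emph{activation time} $\sigma'\in[k,e(k,\alpha)]$ and a \emph{surplus}, which is a path up to time $K$. We call it \emph{active} on $[\sigma',e(k,\alpha)]$.

An \emph{offer} for $(k,\alpha)$ consists of the following data:
\begin{itemize}
\item times $\hat k\le\sigma\le k\le\sigma'\le e(k,\alpha)$;
\item a path $g$ up to time $\sigma'$ with $g_{\sigma'}-\alpha_{\sigma'}\in3\delta\mathcal V_{\sigma'}$;
\item if $k\ge1$, a track $(\pi(k),\beta)$ that is active at time $\sigma$ and satisfies $g_\sigma-\beta_\sigma\in3\delta\mathcal V_\sigma$.
\end{itemize}
If there is no offer, there is no track. Otherwise, choose an offer with the smallest $\sigma'$, and let this be the activation time. Put $\zeta'=0$ if $k=0$. If $k\ge1$, let $\zeta'$ be the surplus of $(\pi(k),\beta)$ plus $\omega^\sigma$. The surplus of the new track is
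\[
\zeta=\zeta'+\omega^{\sigma'} .
\]
The track follows the path $g+\zeta'$ from $\sigma$ to $\sigma'$, and then the path $\alpha+\zeta$. More precisely, it has the following incoming and outgoing values at time $j$:
\[
\begin{array}{l|ll}
 & g_j+\zeta'_j & \alpha_j+\zeta_j\\ \hline
\text{incoming} & \sigma<j\le\sigma' & \sigma'<j\le e(k,\alpha)\\
\text{outgoing} & \sigma\le j<\sigma'\quad & \sigma'\le j\le e(k,\alpha).
\end{array}
\]
If $k=0$, the track also has the incoming value $g_0$ at time $0$. Let $S_j\subseteq\mathbb A$ be the set of all incoming values at time $j$.

\begin{lem}
\label{lem:tracks}
The tracks have the following properties.
\begin{enumerate}
\item[(a)] $|S_j|\le q^{15d^2}$ for all $j$.
\item[(b)] The elements of $S_0$ are nonnegative on $F_0$. For $j\ge1$ and $f'\in S_j$, some outgoing value $f$ at time $j-1$ satisfies $f\prec_j f'$.
\item[(c)] Every surplus has size at most $2D\kappa$. Every outgoing value at time $j$ is the sum of an element of $S_j$ and at most $2D$ corrections at time $j$.
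\end{enumerate}
\end{lem}

\textbf{Proof.}
(a) The track $(k,\alpha)$ has values only in $[\hat k,e(k)]$. By Lemma~\ref{lem:stack}(b) and~\eqref{eq:dict},
\[
|S_j|\le2D\,q^{(6d+5)(d+1)}\le q^{6d^2+14d+7}\le q^{15d^2}.
\]

(b) This holds because $g+\zeta'$ and $\alpha+\zeta$ are paths.

(c) Each member of the ancestry of $k$ adds at most two paths of size at most $\kappa$ to the surplus. This proves the first claim. At its activation time, a track changes by
\[
(\alpha+\zeta)_{\sigma'}-(g+\zeta')_{\sigma'}=\omega^{\sigma'}_{\sigma'}+\alpha_{\sigma'}-g_{\sigma'},
\]
which is a correction. For $k\ge1$, its initial value $g_\sigma+\zeta'_\sigma$ is the outgoing value of $(\pi(k),\beta)$ at time $\sigma$ plus the correction $\omega^\sigma_\sigma+g_\sigma-\beta_\sigma$. Thus an outgoing value at time $j$ is obtained, by adding at most two corrections, either from the track's own incoming value or from an outgoing value of its parent track at the same time. For $k=0$ the first alternative holds. Induction along the ancestry proves the second claim. \hfill$\diamond$

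\begin{lem}
\label{lem:acc}
For every $\tau$, the set $S_\tau$ is accurate at time $\tau$.
\end{lem}

\textbf{Proof.}
Let $f\in\mathcal U_\tau$, let $\hat g$ be given by Lemma~\ref{lem:mix}, and list the ancestry of $\tau$ as $0=k_0<\dots<k_l=\tau$. For $0\le i<l$, let $(\sigma_i,\alpha^i)$ be the pair that Lemma~\ref{lem:mix}(b) gives for $k_{i+1}$. Put $\sigma_l=\tau$, and take $\alpha^l$ from Lemma~\ref{lem:mix}(a). Each $\alpha^i$ belongs to the dictionary of $\Sigma_{k_i}$. For $i<l$, the paths in $\Sigma^-_{k_{i+1}}$ expire no earlier than $k_{i+1}$. Together with~\eqref{eq:order}, this gives
\[
k_i\le\sigma_i\le e(k_i,\alpha^i),
\]
which also holds for $i=l$.

We claim that the track $(k_i,\alpha^i)$ exists and is active at time $\sigma_i$. For $i=0$, the path $\hat g$ and the times $0$ and $\sigma_0$ form an offer. For $i\ge1$, the path $\hat g$, the times $\sigma_{i-1}$ and $\sigma_i$, and the track $(k_{i-1},\alpha^{i-1})$ form an offer, by induction. In both cases, the chosen offer has an activation time no later than $\sigma_i$. This proves the claim.

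Let $\zeta$ be the surplus of $(\tau,\alpha^l)$. Then $\alpha^l_\tau+\zeta_\tau$ is an outgoing value at time $\tau$. By Lemmas~\ref{lem:mix} and~\ref{lem:tracks}(c), and since $3\delta\le\kappa$, the set $S_\tau$ has an element in
\[
f+\Big(\frac2q+2D\kappa\Big)\mathcal U_\tau+(2D+1)\kappa\,\mathcal V_\tau .
\]
Now let $\xi\ge0$ on $S_\tau$, and choose $f$ with $\xi(f)=-M_-$. Using~\eqref{eq:const}, we find
\[
0\le-M_-+\frac{12}{5q}M_++\frac3{5q}(M_++M_-).
\]
This implies $M_-\le4M_+/q$. \hfill$\diamond$

\subsection{Complete proof of Theorem~\ref{thm:chain}}

Put
\[
Y^{\rm F}_k=\{x\mid f(x)\ge0\text{ for all }f\in S_k\}.
\]
By Lemmas~\ref{lem:corr}, \ref{lem:tracks}(c), and~\ref{lem:acc}, all outgoing values at time $k$ lie in $\operatorname{cone}(S_k)$. They are therefore nonnegative on $Y^{\rm F}_k$. Lemma~\ref{lem:tracks}(b) now gives $F_0\subseteq Y^{\rm F}_0$ and $R_k(Y^{\rm F}_{k-1})\subseteq Y^{\rm F}_k$, and Lemma~\ref{lem:tracks}(a) bounds the number of inequalities.

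The reversed chain has the same sets $X_k$. Applied to it, the construction gives the polyhedra $Y^{\rm B}_k$. Their defining functions are accurate with respect to
\[
\tilde{\mathcal U}_k=\{f\in\mathbb A\mid f\ge0\text{ on }G_k,\ f\le1\text{ on }X_k\}.
\]
Induction on $k$ gives $F_k\subseteq Y^{\rm F}_k$ and $G_k\subseteq Y^{\rm B}_k$.

It remains to bound a point $z\in Y^{\rm F}_k\cap Y^{\rm B}_k$. Let $\mathcal G$ be the compact set of affine functions with values in $[0,1]$ on $X_k$, and put $\nu=-\min_{f\in\mathcal G}f(z)\ge0$. Since $\mathcal G=1-\mathcal G$, we have $f(z)\le1+\nu$ for all $f\in\mathcal G$, and in particular for all $f$ in $\mathcal U_k$ or $\tilde{\mathcal U}_k$. Applying~\eqref{eq:acc} to the functional $f\mapsto f(z)$ yields
\[
f(z)\ge-\frac4q(1+\nu)\qquad\text{for all }f\in\mathcal U_k\cup\tilde{\mathcal U}_k .
\]
Farkas' lemma on $F_k\cap G_k$ shows that $\mathcal G\subseteq\mathcal U_k+\tilde{\mathcal U}_k$. Hence $\nu\le8(1+\nu)/q$, so that $\nu\le16/q\le\varepsilon$.

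For $c\ne0$, the function $x\mapsto(V[X_k](c)-c^\intercal x)/V[X_k-X_k](c)$ belongs to $\mathcal G$. Therefore
\[
c^\intercal z\le V[X_k](c)+\varepsilon V[X_k-X_k](c)
\]
for all $c$, which means that $z\in\mathcal N_\varepsilon(X_k)$. \hfill$\diamond$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The first inclusion in~\eqref{eq:main} follows from Proposition~\ref{prop:sound}. For the second, we approximate the game by a chain, apply Theorem~\ref{thm:chain}, and realize the resulting polyhedra by~\eqref{eq:fw} and~\eqref{eq:bw}. The chain can be made arbitrarily fine, because the bound in Theorem~\ref{thm:chain} does not depend on it.

\subsection{Approximation by a chain}

Fix $u_1$ and let $\Phi(t)$ be the transition matrix of $A(t,u_1(t))$ from time zero. Substitute $x=\Phi z$, and multiply all normals and all vectors $c_i,\tilde c_i$ by $\Phi^\intercal$. This preserves the form of~\eqref{eq:fw} and~\eqref{eq:bw}, commutes with $\mathcal N_\varepsilon$, and changes the arbitrary tolerance $\eta$ by a bounded factor. We may therefore assume that $A=0$.

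The dynamics then read $\dot x\in W(t)$, where $W$ is measurable and has compact convex values in some ball $L\mathbb B$. The transformed constraint $\mathbb X_2$ is still continuous. Write $X(t)=X[u_1](t)$, and fix a legal solution $\bar x$ on $[0,T]$ with $\bar x(0)=x_0$.

For $\mu\in(0,1]$, choose a grid $t_j=jh$, $j=0,\dots,H$, with $t_H=T$ and
\begin{equation}
\label{eq:step}
(2L+2)h\le\varepsilon\mu/4 .
\end{equation}
Let $I_j$ be the set of integrals of measurable selections of $W$ over $[t_{j-1},t_j]$. It is compact and convex, and its support function is the integral of $V[W(t)]$. Choose polytopes $F_0$, $W_j$, and $Z_j$, for $j=1,\dots,H$, with
\begin{gather*}
x_0+\mu\mathbb B\subseteq F_0\subseteq x_0+2\mu\mathbb B,\qquad
I_j\subseteq W_j\subseteq I_j+\mu h\mathbb B,\\
\mathbb X_2(t_j)+\mu\mathbb B\subseteq Z_j\subseteq\mathbb X_2(t_j)+2\mu\mathbb B .
\end{gather*}
Define a chain of length $K=2H-1$ by $G_K=Z_H$ and
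\[
R_{2j-1}=\{(x,x')\mid x'-x\in W_j\},\qquad R_{2j}=\{(x,x)\mid x\in Z_j\}.
\]
Its sets $F_k$ and $G_k$ are bounded. The grid values of $\bar x$, translated by any fixed vector in $\mu\mathbb B$, satisfy all constraints of the chain. Thus every $X_k$ has interior points, and
\begin{equation}
\label{eq:ball}
\bar x(t_{j-1})+\mu\mathbb B\subseteq X_{2j-2}.
\end{equation}

\begin{lem}
\label{lem:usc}
If $\mu$ is small enough, then $X_{2j-2}\subseteq X(t)+\frac\eta3\mathbb B$ for all $j$ and all $t\in[t_{j-1},t_j]$.
\end{lem}

\textbf{Proof.}
Every point of $X_{2j-2}$ is the value at $t_{j-1}$ of an absolutely continuous function $x$ with
\[
\dot x\in W(t)+\mu\mathbb B,\qquad|x(0)-x_0|\le2\mu,\qquad x(t_i)\in\mathbb X_2(t_i)+2\mu\mathbb B\quad(1\le i\le H).
\]
Consider any sequence of such functions with $\mu\to0$, and hence $h\to0$. They are uniformly Lipschitz, so a subsequence converges uniformly, with weakly convergent derivatives. Since $W$ has closed convex values, the limit satisfies $\dot x\in W(t)$. By measurable selection, it is generated by an input $u_2$; see~\cite{AC} for both facts. It starts at $x_0$, and it satisfies the state constraint because $\mathbb X_2$ is continuous.

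Consequently, for small $\mu$, every such function is within $\eta/6$ of a legal solution from $x_0$, uniformly on $[0,T]$. That solution moves by at most $Lh$ on a grid interval, and $Lh\le\eta/6$ for small $\mu$. \hfill$\diamond$

\medskip
Fix such a $\mu$ and apply Theorem~\ref{thm:chain} with accuracy $\varepsilon/2$. Let $N_0$ be the resulting bound on the number of inequalities, and discard inequalities whose normal is zero.

\subsection{Realization by differential equations}

\begin{lem}
\label{lem:real}
There are solutions of~\eqref{eq:fw} and~\eqref{eq:bw} with $N=4N_0$ and with the following property. If $t\in[t_{j-1},t_j]$ and $z\in Y_{\rm F}(t)\cap Y_{\rm B}(t)$, then
\begin{equation}
\label{eq:near}
p^\intercal z\le b+(2L+2)h|p|
\end{equation}
for every defining inequality $p^\intercal x\le b$ of $Y^{\rm F}_{2j-2}$ or $Y^{\rm B}_{2j-2}$.
\end{lem}

\textbf{Proof.}
We begin with~\eqref{eq:fw}. Let $\mathcal P_j$ be the list of the normals of $Y^{\rm F}_{2j-2}$ and $Y^{\rm F}_{2j-1}$, and put $\beta_j(p)=V[Y^{\rm F}_{2j-2}](p)$. If $(p^l,b^l)$ are the defining inequalities of $Y^{\rm F}_{2j-1}$, then $Y^{\rm F}_{2j-2}+W_j\subseteq Y^{\rm F}_{2j-1}$ gives
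\begin{equation}
\label{eq:sum}
\beta_j(p^l)+V[W_j](p^l)\le b^l .
\end{equation}
In particular, $\beta_j$ is finite on $\mathcal P_j$. For $j<H$ we have $Y^{\rm F}_{2j-1}\cap Z_j\subseteq Y^{\rm F}_{2j}$. By linear programming duality, every $p\in\mathcal P_{j+1}$ has a representation
\begin{equation}
\label{eq:lp}
p=\sum_l\ell_lp^l+\hat c,\qquad\ell_l\ge0,\qquad\sum_l\ell_lb^l+V[Z_j](\hat c)\le\beta_{j+1}(p).
\end{equation}

Divide the $4N_0$ half-spaces into two banks of equal size, which change roles at each grid point. On $[t_{j-1},t_j]$, the \emph{working} bank has the constant normals $\mathcal P_j$, padded with zeros, and its multipliers vanish. At time zero, its offsets are $\beta_1(p)\ge p^\intercal x_0$, and the other bank has zero normals and offsets. Given $0<\theta<h/2$, the other bank passes through three phases on $[t_{j-1},t_j]$. Multipliers that are not mentioned are zero.
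\begin{enumerate}
\item During the first $\theta$ time units, $c_i=-p_i(t_{j-1})/\theta$. This brings its normals to zero.
\item Until time $t_j-\theta$, $\Lambda_{ii}=-1/\theta$. This multiplies its offsets by $e^{-(h-2\theta)/\theta}$.
\item If $j<H$, it loads $\mathcal P_{j+1}$ during the last $\theta$ time units. For the normal $p$ in~\eqref{eq:lp}, take $c_i=\hat c/\theta$, and put the entries $\ell_l/\theta$ into row $i$ of $\Lambda$, in the columns of the working half-spaces with normals $p^l$. Then $p_i(t_j)=p$.
\end{enumerate}
These multipliers are piecewise constant, and $\Lambda$ is Metzler.

We show by induction on $j$ that, as $\theta\to0$, all offsets stay bounded and the working offset of each $p\in\mathcal P_j$ at time $t_{j-1}$ is at most $\beta_j(p)+o(1)$. This holds at time zero. On $[t_{j-1},t_j]$, the working offsets satisfy $\dot b_i=V[W](p_i)$. By~\eqref{eq:sum}, the offset of $p^l$ is at most $b^l+o(1)$ throughout the third phase. The offsets of the other bank stay bounded in the first phase and are $o(1)$ after the second. They stay bounded in the third phase, where the term $V[W]$ contributes $O(\theta)$. Since $\mathbb X_2$ is continuous, the offset of the loaded normal $p$ at time $t_j$ is at most
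\[
\sum_l\ell_lb^l+V[\mathbb X_2(t_j)](\hat c)+o(1)\le\beta_{j+1}(p)+o(1).
\]
This completes the induction. In particular, for an inequality $(p,b)$ of $Y^{\rm F}_{2j-2}$, the working offset on $[t_{j-1},t_j]$ is at most $b+Lh|p|+o(1)$.

Apply the same construction to~\eqref{eq:bw} in reversed time, starting from $Y^{\rm B}_K\supseteq\mathbb X_2(T)$. On $[t_{j-1},t_j]$, its working bank holds the normals of $Y^{\rm B}_{2j-1}$ and $Y^{\rm B}_{2j-2}$, with offsets at most $V[Y^{\rm B}_{2j-1}](p)+o(1)$ at time $t_j$. Let $(p,b)$ be an inequality of $Y^{\rm B}_{2j-2}$. The inclusions $Y^{\rm B}_{2j-1}-W_j\subseteq Y^{\rm B}_{2j-2}$ and $W_j\subseteq(L+1)h\mathbb B$ give
\[
V[Y^{\rm B}_{2j-1}](p)\le b+(L+1)h|p| .
\]
The working offset of $p$ on the interval is therefore at most $b+(2L+1)h|p|+o(1)$. There are finitely many inequalities and their normals are nonzero, so~\eqref{eq:near} holds when $\theta$ is small enough. \hfill$\diamond$

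\subsection{Complete proof of Theorem~\ref{thm:main}}

Take the tubes of Lemma~\ref{lem:real}. Let $t\in[t_{j-1},t_j]$ and $z\in Y_{\rm F}(t)\cap Y_{\rm B}(t)$, and put
\[
k=2j-2,\qquad\bar z=\bar x(t_{j-1}),\qquad z'=\frac{z+\frac\varepsilon4\bar z}{1+\frac\varepsilon4}.
\]
By~\eqref{eq:ball}, every defining inequality $(p,b)$ of $Y^{\rm F}_k$ or $Y^{\rm B}_k$ satisfies $p^\intercal\bar z\le b-\mu|p|$. Together with~\eqref{eq:step} and~\eqref{eq:near}, this gives $p^\intercal z'\le b$. Thus $z'\in Y^{\rm F}_k\cap Y^{\rm B}_k\subseteq\mathcal N_{\varepsilon/2}(X_k)$, and
\[
z=z'+\frac\varepsilon4(z'-\bar z)\in X_k+\Big(\frac\varepsilon2+\frac\varepsilon4\Big(1+\frac\varepsilon2\Big)\Big)(X_k-X_k)\subseteq\mathcal N_\varepsilon(X_k).
\]
By Lemma~\ref{lem:usc} and $\varepsilon\le1$, the last set is contained in $\mathcal N_\varepsilon(X(t))+\eta\mathbb B$. This proves~\eqref{eq:main} with
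\[
N=4\,\big\lceil200(n+1)^3/\varepsilon\big\rceil^{15(n+1)^2},
\]
which is at most $(2n/\varepsilon)^{Cn^2}$ for an absolute constant $C$. \hfill$\diamond$

\end{document}
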